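\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\Fb}{\bar F_\lambda}
\newcommand{\Jb}{\bar J_\lambda}

\title{Sharp convergence conditions and limit problems for the Lagrangian discretization of variational mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we study when the particle discretization of variational mean field games by Wasserstein Moreau envelopes approximates the game, and what it approximates otherwise. For a general convex congestion, we prove $\Gamma$-convergence under an explicit condition on the parameter $\epsilon$ of the envelope. No regularity of the solution is needed, the time step is independent of $\epsilon$, and the initial data may be coarser than was previously required. For a congestion of integral form, we show under mild assumptions on the data that the minima with $N$ particles converge to that of the game if and only if $N^{2/d}\epsilon\to\infty$. When $N^{2/d}\epsilon$ has a finite limit, the scheme converges to another game, which we identify.
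\end{abstract}

\section{Introduction}

Mean field games go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. They describe a continuum of identical players, each paying for its own motion and for the crowding it meets. When the game is variational (see \cite{BCS}), equilibria minimize one global energy over the distributions $Q$ of trajectories that start from a given density $\mu^0$ on a domain $\Omega\subset\R^d$:
\[
J(Q)=\int\!\!\int_0^TL(\gamma'(t))\,dt\,dQ(\gamma)+\int_0^TF(e_t\#Q)\,dt+G(Q).
\]
Here $e_t\#Q$ is the population at time $t$, $L$ is convex with growth of order $r>1$, and $G$ is continuous. The congestion $F$ is convex. In the usual examples it has the integral form
\begin{equation}\label{eq:int}
F(\mu)=\begin{cases}\int_\Omega f(\mu(x))\,dx&\text{if $\mu$ is a probability density on $\Omega$,}\\+\infty&\text{otherwise,}\end{cases}
\end{equation}
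where $f$ is a power, the entropy, or the convex indicator $\chi_{[0;1]}$ of the hard constraint $\mu\leq1$.

\medskip
\textbf{The scheme and its known convergence:} Sarrazin \cite{S} proposed to minimize over $N$ trajectories of equal mass, starting from a discrete measure $\mu_N^0$ and piecewise affine with time step $\delta_N$. The congestion is replaced by its Moreau envelope
\[
F_{\epsilon}(\mu)=\min_{\rho\in\Prob(\Omega)}\frac{W_2^2(\mu,\rho)}{2\epsilon}+F(\rho),\qquad \epsilon=\epsilon_N\to0 .
\]
The main result of \cite{S} (Propositions 4 and 8 there) is that the discrete minima converge to $\min J$, and the discrete minimizers accumulate only at minimizers of $J$, provided that
\begin{equation}\label{eq:old}
\tau_N=o(\epsilon_N),\qquad \delta_N^{2/r'}=o(\epsilon_N),\qquad W_2^2(\mu_N^0,\mu^0)=o(\epsilon_N).
\end{equation}
Here $r'=r/(r-1)$, and $\tau_N$ is the quantization error of the unknown solution in a Sobolev space of curves. It is estimated in \cite{S} through the dimension of the set of optimal trajectories, for instance when the optimal velocity is Lipschitz. The right choice of $\epsilon_N$ is left open. To our knowledge, \eqref{eq:old} is still the best published condition for this scheme.

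\medskip
\textbf{Convergence for a general congestion:} In Sections \ref{sec:time} and \ref{sec:general}, we weaken all three conditions of \eqref{eq:old}, for the same class of $L$, $F$ and $G$ (Theorem \ref{thm:general}).
\begin{itemize}
\item The first can be replaced by a condition involving only $N$, $d$ and $r$. It reads $N^{2/d}\epsilon_N\to\infty$ when $2\leq r<d$ or $d\geq5$, and $N\epsilon_N/\log N\to\infty$ when $r=d=2$. We then obtain full $\Gamma$-convergence.
\item The second is removed: any $\delta_N\to0$ is allowed.
\item For $r=2$, the third becomes $W_2^2(\mu_N^0,\mu^0)=o(\sqrt{\epsilon_N}+\delta_N)$, and this order is optimal. There is a version for every $r$.
\end{itemize}

\textbf{The limit in every regime:} In Sections \ref{sec:static} and \ref{sec:limit}, $F$ has the form \eqref{eq:int} with $f(0)=0$, and $d\geq1$ and $r>1$ are arbitrary. Let $\bar\rho=\sup\dom f$. Theorem \ref{thm:regimes} shows that the scheme converges to a variational game whose congestion is decided by $\lambda=\lim N^{2/d}\epsilon_N$.
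\begin{itemize}
\item If $\lambda=\infty$, it is the original congestion.
\item If $0<\lambda<\infty$, the integrand $f$ is replaced by a strictly larger convex function $f_\lambda$, given by a cell formula.
\item If $\lambda=0$, once a constant is subtracted from the energy, only the constraint $\mu\leq\Delta_d\bar\rho$ remains, where $\Delta_d$ is the sphere packing density. For powers and for the entropy, congestion disappears.
\end{itemize}
The upper bound in this theorem assumes that $\mu^0$ is bounded and stays strictly below the maximal density, and that $G$ depends only on the time marginals. When $\lambda=0$, it also excludes extremely small values of both $\epsilon_N$ and $\delta_N$. As a consequence, $N^{2/d}\epsilon_N\to\infty$ is necessary and sufficient for the convergence of the minima (Corollary \ref{cor:iff}). Section \ref{sec:ex} shows that for finite $\lambda$ the trajectories themselves can be wrong. We do not study rates of convergence.

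\medskip
\textbf{Related work:} Penalization by a Wasserstein distance and quantization in a space of curves come from M\'erigot and Mirebeau \cite{MM}. The recent analysis of multimarginal problems in \cite{CMN} also rests on the quantization error of a solution. The same envelopes are used for evolution equations in \cite{LMSS,GMN}; in \cite{GMN}, the ratio of the squared particle spacing to $\epsilon$ enters the error bounds for smooth solutions. A different Lagrangian method for games, based on flow maps, is proposed in \cite{LW}. Recovery sequences made of sampled trajectories are used for regular interactions in \cite{FLOS}, and one-dimensional control problems with distance constraints are treated in \cite{CC}.

The closest analogues of our Section \ref{sec:static} are static: the planar asymptotics of unbalanced quantization in \cite{BSW}, and the limits of short-range interactions in \cite{BB}, where the packing density also appears. Our cell formula follows the usual construction of a thermodynamic limit \cite{Ru}. The idea of replacing a flow by motions of small cubes goes back to Shnirelman \cite{Sh}.

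\section{Preliminaries}\label{sec:prelim}

The domain $\Omega$ is the closure of a bounded open set with Lipschitz boundary. We set $\Gamma=\mathcal C([0;T],\R^d)$ and $e_t(\gamma)=\gamma(t)$. The set of uniform measures on $N$ points of $X$, repetitions being allowed, is $\Prob_N(X)$. Measures converge narrowly, and $\dBL$ is the bounded Lipschitz distance, which metrizes this convergence.

The Lagrangian is convex and satisfies $C^{-1}|p|^r-C\leq L(p)\leq C|p|^r+C$. Adding a constant, we assume $L\geq0$. Convexity and growth give
\begin{equation}\label{eq:L}
|L(p+q)-L(p)|\leq C(1+|p|+|q|)^{r-1}|q|.
\end{equation}
We write $K(Q)$ for the kinetic term of $J$, which is $+\infty$ unless $Q$ is concentrated on $\mathbb W^{1,r}$. It is lower semi-continuous (l.s.c.), and the sets $\{K\leq C,\ e_0\#Q\in\Prob(\Omega)\}$ are compact \cite[proof of Proposition 2]{S}.

The functional $F$ is convex, l.s.c., bounded below, and infinite outside $\Prob(\Omega)$. The functional $G$ is continuous and bounded below on $\Prob(\Gamma)$. We fix a density $\mu^0\in\Prob(\Omega)$, set $J(Q)=+\infty$ if $e_0\#Q\neq\mu^0$, and assume $J\not\equiv+\infty$.

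\medskip
We treat the semi-discrete and fully discrete schemes together. Throughout, $\epsilon_N>0$, $\epsilon_N\to0$, $\delta_N\to0$ and $\mu_N^0\in\Prob_N(\Omega)$. For each $N$ there are two possibilities.
\begin{itemize}
\item $\delta_N=T/M$ for an integer $M$. The multiples of $\delta_N$ are called nodes, admissible curves are affine between nodes, and $\int\varphi\,d\sigma_N=\delta_N\sum_{j=1}^{M-1}\varphi(j\delta_N)$.
\item $\delta_N=0$. All curves are admissible and $\sigma_N$ is the Lebesgue measure on $[0;T]$.
\end{itemize}
A measure $Q\in\Prob_N(\Gamma)$ is \emph{admissible} if its curves are admissible and $e_0\#Q=\mu_N^0$. For such $Q$ we set
\[
J_N(Q)=K(Q)+\int F_{\epsilon_N}(e_t\#Q)\,d\sigma_N(t)+G(Q),
\]
and $J_N=+\infty$ elsewhere. Both $J$ and $J_N$ have minimizers, by the direct method \cite{S}.

\medskip
We use four published results. The first two involve the sequences
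\[
q_n=\begin{cases}n^{-1/d}&\text{if }r<d,\\ \big((1+\log n)/n\big)^{1/d}&\text{if }r=d,\\ n^{-1/r}&\text{if }r>d,\end{cases}
\qquad
\omega_n=\begin{cases}n^{-1/2}&\text{if }d\leq3,\\ n^{-1/2}\log(1+n)&\text{if }d=4,\\ n^{-2/d}&\text{if }d\geq5,\end{cases}
\]
and their constants do not depend on $\mu\in\Prob(\Omega)$ or on $n\geq 1$.
\begin{itemize}
\item \textbf{(Quantization)} \cite{Ch} There is $\nu\in\Prob_n(\R^d)$ with $W_r(\mu,\nu)\leq Cq_n$. By projection, we may take $\nu$ supported in the convex hull of the support of $\mu$.
\item \textbf{(Sampling)} \cite[Theorem 1]{FG} The empirical measure $\nu$ of $n$ independent points of law $\mu$ satisfies $\E W_2^2(\mu,\nu)\leq C\omega_n$.
\item \textbf{(Superposition)} \cite[Theorem 8.2.1]{AGS} Let a narrowly continuous curve of finite positive measures solve $\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0$, with $v$ bounded and Borel. Then it is the family of time marginals of a measure concentrated on integral curves of $v$.
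\item \textbf{(Integer flows)} \cite[Chapter 19]{Sc} Consider a finite acyclic network with integer supplies and integer lower and upper bounds on the flow through its vertices. For any linear cost and any feasible flow, there is an integer feasible flow of no greater cost. In particular, transport problems between two measures of $\Prob_n$ are solved by permutations.
\end{itemize}

\textbf{Notation:} The particle spacing is $h=h_N=N^{-1/d}$, and $\lambda_N=\epsilon_N/h_N^2$. The ball of centre $0$ and radius $s$ is $B_s$. For a function $\beta$ on $\R_+$, $I_\beta$ is the optimal transport cost associated with $\beta(|x-y|)$. Constants $c,C$ never depend on $N$, and $o_\eta(1)$ is a quantity independent of $N$ that vanishes with $\eta$. Finally, $\Delta_d$ is the limit as $R\to\infty$ of the largest fraction of $[0;R]^d$ that can be filled by disjoint unit balls. One has $\Delta_1=1$, and $\Delta_d<1$ for $d\geq2$.

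\section{Time discretization and initial data}\label{sec:time}

Our competitors are first built in continuous time, with the wrong initial positions and sometimes with jumps. In this section we make them admissible. Correcting a position by a length $\ell$ over a time $\theta\geq\delta_N$ costs about $\ell^r\theta^{1-r}$ in the kinetic term and $(\theta-\delta_N)\ell^2/\epsilon_N$ in the envelope. This suggests setting $\beta_N(0)=0$ and
\[
\beta_N(\ell)=\frac{\ell^r}{(\delta_N+\vartheta_N(\ell))^{r-1}},\qquad\text{where }\vartheta_N(\ell)=(\epsilon_N\ell^{r-2})^{1/r}.
\]
Our assumption on the initial data is
\begin{equation}\label{H0}\tag{H0}
I_{\beta_N}(\mu_N^0,\mu^0)\to0 .
\end{equation}
For $r=2$, it says that $W_2^2(\mu_N^0,\mu^0)=o(\sqrt{\epsilon_N}+\delta_N)$.

The ratio $\beta_N(\ell)/\ell=\big(\delta_N/\ell+(\epsilon_N/\ell^2)^{1/r}\big)^{1-r}$ increases with $\ell$, and tends to infinity with $N$ for each $\ell>0$. So transport plans whose $\beta_N$-cost vanishes also have vanishing mean displacement, and \eqref{H0} implies $\mu_N^0\to\mu^0$. The same formula gives $\beta_N(2\ell)\leq C\beta_N(\ell)$, so that $I_{\beta_N}$ satisfies the triangle inequality up to a constant. It also gives $\beta_N(\ell)\leq\ell(\ell^2/\epsilon_N)^{1/r'}$. Hence, for measures on a fixed bounded set,
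\begin{equation}\label{eq:betaW}
I_{\beta_N}(\mu,\nu)\leq C\big(W_2^2(\mu,\nu)/\epsilon_N\big)^{1/r'} .
\end{equation}
In particular the last condition of \eqref{eq:old} implies \eqref{H0}.

When jumps are present we also use
\begin{equation}\label{H1}\tag{H1}
(\log N)^{\max(r,2)}\,\beta_N(h_N)\to0 .
\end{equation}
This holds automatically if $\liminf\lambda_N>0$, because $\beta_N(h_N)\leq h_N\lambda_N^{-1/r'}$. For $r=2$, it says that $N^{-2/d}(\log N)^2=o(\sqrt{\epsilon_N}+\delta_N)$.

\begin{lem}\label{lem:glue}
For each $N$, let $y_1,\dots,y_N:[0;T]\to\R^d$ be right-continuous and piecewise $\mathbb W^{1,r}$. Let $c_N\in\R$ and let $H_N:[0;T]\to[-C;+\infty]$ be Borel. Assume the following.
\begin{enumerate}
\item[(i)] The kinetic energy $K_N=\frac1N\sum_i\int_0^TL(y_i')\,dt$, computed without the jumps, is bounded, and $I_{\beta_N}\big(\mu_N^0,\frac1N\sum_i\delta_{y_i(0)}\big)\to0$.
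\item[(ii)] Either the paths are continuous, or \eqref{H1} holds and each path has at most $C\log N$ jumps, all of length at most $Ch_N$.
\item[(iii)] For all $t\in[0;T]$ and $\zeta_1,\dots,\zeta_N\in\R^d$,
\[
F_{\epsilon_N}\Big(\frac1N\sum_i\delta_{y_i(t)+\zeta_i}\Big)-c_N\leq H_N(t)+\frac1{N\epsilon_N}\sum_i|\zeta_i|^2 .
\]
\end{enumerate}
Then there are admissible $Q_N=\frac1N\sum_i\delta_{\gamma_i}$ such that $\frac1N\sum_i\|\gamma_i-y_i\|_\infty\to0$ and
\[
K(Q_N)+\int\big(F_{\epsilon_N}(e_t\#Q_N)-c_N\big)\,d\sigma_N\leq K_N+\int_0^TH_N\,dt+o(1).
\]
\end{lem}

\begin{proof}
Write $\delta=\delta_N$. We first choose a delay that makes the Riemann sum small. If $\delta>0$, the mean of $\int H_N(t-s)\,d\sigma_N(t)$ over $s\in[0;\delta]$ equals $\int_0^{T-\delta}H_N\,dt$. We can therefore fix $s\in[0;\delta]$ with
\begin{equation}\label{eq:shift}
\int H_N(t-s)\,d\sigma_N(t)\leq\int_0^TH_N\,dt+C\delta .
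\end{equation}
If $\delta=0$ we take $s=0$. Set $\tilde y_i(t)=y_i((t-s)_+)$. This adds at most $\delta L(0)$ to the kinetic energy.

By (i), the atoms $x_i$ of $\mu_N^0$ can be labelled so that $\frac1N\sum_i\beta_N(|y_i(0)-x_i|)\to0$. We count $z_{i0}=y_i(0)-x_i$ as a jump at time $t_{i0}=0$. Then
\[
\tilde y_i=w_i+\sum_kz_{ik}\ind_{[t_{ik};T]},\qquad w_i\in\mathbb W^{1,r},\quad w_i(0)=x_i .
\]

Consider one jump $z\neq0$ at a time $t_*$, and let $\vartheta=\vartheta_N(|z|)$. If $\delta=0$, put $t_-=t_*$ and $\theta=\vartheta$. If $\delta>0$, let $t_-$ be the last node strictly before $t_*$ (with $t_-=0$ if $t_*=0$), and let $\theta$ be the least multiple of $\delta$ with $\theta\geq\vartheta$. Let $\chi$ be the continuous function that equals $0$ before $t_-$, equals $1$ after $t_-+\theta$, and is affine in between. We claim that
\begin{equation}\label{eq:ramp}
\int_0^T|z\chi'|^r\,dt\leq2^{r-1}\beta_N(|z|),\qquad
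\frac1{\epsilon_N}\int|z|^2\,|\chi-\ind_{[t_*;T]}|^2\,d\sigma_N\leq2^{r-1}\beta_N(|z|).
\end{equation}
The first bound follows from $\theta\geq(\delta+\vartheta)/2$. In the second, the integrand vanishes $\sigma_N$-a.e. outside $(t_-;t_-+\theta)$, an interval of $\sigma_N$-measure at most $\theta-\delta$. This measure is zero if $\vartheta\leq\delta$. Otherwise it is at most $\vartheta$, and $|z|^2\vartheta/\epsilon_N=|z|^r\vartheta^{1-r}\leq2^{r-1}\beta_N(|z|)$.

Let $\Pi$ be the affine interpolation at the nodes, or the identity if $\delta=0$. The curves
\[
\gamma_i=\Pi w_i+\sum_kz_{ik}\chi_{ik}
\]
define an admissible $Q_N$. Summing \eqref{eq:ramp} over the jumps by the triangle inequality, and using (i) and (ii), we get
\[
\frac1N\sum_i\int_0^T\Big|\sum_kz_{ik}\chi_{ik}'\Big|^rdt\to0,\qquad
\frac1{N\epsilon_N}\sum_i\int|\gamma_i-\tilde y_i|^2\,d\sigma_N\to0 .
\]
By Jensen's inequality, $\Pi$ does not increase the kinetic energy. The first limit, \eqref{eq:L} and H\"older's inequality then give $K(Q_N)\leq K_N+o(1)$. The second limit, (iii) and \eqref{eq:shift} bound the congestion term. Finally,
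\[
\|\gamma_i-y_i\|_\infty\leq C\big(\delta^{1/r'}\|y_i'\|_{\mathbb L^r}+|z_{i0}|+h_N\log N\big),
\]
and the mean of the right-hand side tends to $0$.
\end{proof}

\section{The fully discrete problem for a general congestion}\label{sec:general}

As in \cite{S}, fix $\frac12<s\leq1$ such that $\mathbb W^{1,r}$ embeds in $\mathbb H^s=\mathbb H^s([0;T],\R^d)$. Let $\tau_N(Q)$ be the squared $2$-Wasserstein distance, for the $\mathbb H^s$ norm, from $Q$ to $\Prob_N(\mathbb H^s)$. In \eqref{eq:old}, $\tau_N$ is this quantity for a minimizer of $J$.

\begin{thm}\label{thm:general}
Assume \eqref{H0}, and let $\delta_N\to0$ be arbitrary.
\begin{itemize}
\item \textbf{(Lower bound)} If $Q_N\to Q$ in $\Prob(\Gamma)$, then $J(Q)\leq\liminf J_N(Q_N)$.
\item \textbf{(Upper bound)} Let $J(Q)<\infty$, and assume one of the conditions
\[
\text{(a) }\tau_N(Q)=o(\epsilon_N),\qquad\text{(b) }\omega_N=o(\epsilon_N),\qquad\text{(c) }r\geq2\text{ and }q_N^2=o(\epsilon_N).
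\]
Then there is a sequence $Q_N\to Q$ with $J_N(Q_N)\to J(Q)$.
\end{itemize}
In particular, under (b) or (c), $J_N$ $\Gamma$-converges to $J$ on $\Prob(\Gamma)$.
\end{thm}

Case (a), applied to a minimizer, contains the result of \cite{S}. The lower bound is proved in \cite{S}; we recall the argument because it is used again in Section \ref{sec:limit}. For the upper bound, the point is that the envelope only sees time marginals. Only these need to be approximated at a given speed.

\begin{lem}\label{lem:quant}
Under the assumptions of \textbf{(Upper bound)}, there are $\tilde Q_N\in\Prob_N(\Gamma)$, with curves in the convex hull of $\Omega$, such that $\tilde Q_N\to Q$, $\limsup K(\tilde Q_N)\leq K(Q)$ and
\[
D_N:=W_2^2(e_0\#\tilde Q_N,\mu^0)+\int_0^TW_2^2(e_t\#\tilde Q_N,e_t\#Q)\,dt=o(\epsilon_N).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:quant}]
Since $J(Q)<\infty$, $Q$-almost every curve stays in $\Omega$.

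\emph{Case (a).} We follow \cite{MM,S}. Take a transport plan from $Q$ to a measure of $\Prob_N(\mathbb H^s)$ with cost at most $\tau_N(Q)+\epsilon_N^2$. Replace each atom by the barycenter of the mass it receives. This does not increase the cost, and $K(\tilde Q_N)\leq K(Q)$ by Jensen's inequality. The other claims follow from the embedding of $\mathbb H^s$ in $\Gamma$.

\emph{Case (b).} Draw $N$ independent curves of law $Q$. By the law of large numbers, $\tilde Q_N\to Q$ and $K(\tilde Q_N)\to K(Q)$ almost surely. By \textbf{(Sampling)} at each time, $\E D_N\leq C\omega_N$. So $D_N/\epsilon_N\to0$ in probability, and we select one suitable realization for each $N$.

\emph{Case (c).} Fix $\eta>0$. Choose disjoint Borel sets $\Gamma_1,\dots,\Gamma_k$ of positive $Q$-mass and total mass at least $1-\eta$, such that $\Gamma_j$ lies within uniform distance $\eta$ of one curve $\bar\gamma_j$. Let $Q^j=Q(\,\cdot\,|\Gamma_j)$, $N_j=\lfloor NQ(\Gamma_j)\rfloor$ and $N_0=N-\sum_{j\geq1}N_j\leq\eta N+k$. Collecting all the remaining mass in a probability $Q^0$, we have the exact decomposition
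\[
Q=\sum_{j=0}^k\frac{N_j}NQ^j .
\]
Indices with $N_j=0$ are omitted. Choose $\theta=\theta_N$ dividing $T$, with $q_N=o(\theta)$ and $\theta^2=o(\epsilon_N)$. Let $\nu_m^j\in\Prob_{N_j}(\R^d)$ be given by \textbf{(Quantization)} for $e_{m\theta}\#Q^j$. Match $\nu_m^j$ with $\nu_{m+1}^j$ by a permutation that is optimal for the cost $L((y'-y)/\theta)$, and join matched points by segments. This defines $\tilde Q_N$.

To estimate it, draw $j$ with probability $N_j/N$, then $\gamma$ with law $Q^j$, then points $Y_m$ with law $\nu_m^j$, each optimally coupled with $\gamma(m\theta)$. Since $nq_n^r$ is non-decreasing,
\begin{equation}\label{eq:Ym}
\E|Y_m-\gamma(m\theta)|^r\leq C\sum_j\frac{N_j}Nq_{N_j}^r\leq C(k+1)q_N^r .
\end{equation}
The optimality of the permutations, then \eqref{eq:L}, \eqref{eq:Ym} and Jensen's inequality, give
\begin{align*}
K(\tilde Q_N)&\leq\sum_m\theta\,\E L\Big(\frac{Y_{m+1}-Y_m}\theta\Big)\\
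&\leq\sum_m\theta\,\E L\Big(\frac{\gamma((m+1)\theta)-\gamma(m\theta)}\theta\Big)+o(1)\leq K(Q)+o(1).
\end{align*}
As $r\geq2$, both $P=Q$ and $P=\tilde Q_N$ satisfy
\[
\sum_m\int_{m\theta}^{(m+1)\theta}W_2^2(e_t\#P,e_{m\theta}\#P)\,dt\leq\theta^2\int\!\!\int_0^T|\gamma'|^2\,dt\,dP\leq C\theta^2 .
\]
Together with \eqref{eq:Ym}, this gives $D_N\leq C_\eta(q_N^2+\theta^2)=o(\epsilon_N)$.

For $j\geq1$, the $N_j$ curves of index $j$ stay within $\eta$ of the affine interpolation of $\bar\gamma_j$. Hence $\limsup\dBL(\tilde Q_N,Q)\leq C\eta$. We conclude by letting $\eta$ tend to $0$ slowly with $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general} (Lower bound)]
If $\mu_N\to\mu$ and $F_{\epsilon_N}(\mu_N)$ is bounded, the optimal measures $\rho_N$ in the envelope also converge to $\mu$. Since $F$ is l.s.c., it follows that $\liminf F_{\epsilon_N}(\mu_N)\geq F(\mu)$ whenever $\mu_N\to\mu$.

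We may assume that the $Q_N$ are admissible, so that $e_0\#Q=\mu^0$. Let $t_N=\delta_N\lfloor t/\delta_N\rfloor$, or $t_N=t$ if $\delta_N=0$. The congestion term of $J_N(Q_N)$ equals $\int_{\delta_N}^TF_{\epsilon_N}(e_{t_N}\#Q_N)\,dt$, and $e_{t_N}\#Q_N\to e_t\#Q$ for every $t$. We conclude by Fatou's lemma, the lower semi-continuity of $K$ and the continuity of $G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general} (Upper bound)]
Apply Lemma \ref{lem:glue} to the curves of $\tilde Q_N$, with $c_N=0$ and
\[
H_N(t)=F(e_t\#Q)+\frac{W_2^2(e_t\#\tilde Q_N,e_t\#Q)}{\epsilon_N}.
\]
Assumption (i) follows from \eqref{H0}, \eqref{eq:betaW} and Lemma \ref{lem:quant}. Assumption (iii) follows by testing the envelope with $\rho=e_t\#Q$. We obtain $Q_N\to Q$ with $\limsup J_N(Q_N)\leq J(Q)$, and the lower bound gives the limit.
\end{proof}

\begin{cor}\label{cor:general}
Assume \eqref{H0}, and either (b), or (c), or (a) for one minimizer of $J$. Then $\min J_N\to\min J$. Every sequence of minimizers of $J_N$ is relatively compact, and its cluster points minimize $J$.
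\end{cor}

\begin{proof}
The upper bound gives $\limsup\min J_N\leq\min J$. Discrete minimizers thus have bounded kinetic energy and are relatively compact. The lower bound applies to their cluster points.
\end{proof}

\begin{rmk}
For $r=2$, the $o$ in \eqref{H0} cannot be replaced by $O$. Take $L(p)=|p|^2/2$, $G=0$, the hard constraint and $\mu^0\leq1$, so that $\min J=0$. Let $\theta=\sqrt{\epsilon_N}+\delta_N$. Starting from data that satisfy \eqref{H0}, move each atom to a $\sqrt\theta$-net of $\Omega$ with $O(\theta^{-d/2})$ points. The new data satisfy $W_2^2(\mu_N^0,\mu^0)=O(\theta)$. By comparing volumes, $W_2(\mu_N^0,\rho)\geq2c\sqrt\theta$ for some $c>0$ and all probability densities $\rho\leq1$.

Let $Q$ be admissible. If $W_2(e_t\#Q,\mu_N^0)\geq c\sqrt\theta$ for some $t\leq\theta$, then $K(Q)\geq c^2/2$. Otherwise $F_{\epsilon_N}(e_t\#Q)\geq c^2\theta/(2\epsilon_N)$ on $[0;\theta]$, and $\sigma_N([0;\theta])\geq\sqrt{\epsilon_N}$. In both cases $J_N(Q)\geq c^2/2$.
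\end{rmk}

\section{The Moreau envelope at the scale of the particles}\label{sec:static}

From now on $F$ has the form \eqref{eq:int}, where $f:\R_+\to\R\cup\{+\infty\}$ is convex, l.s.c. and superlinear, and $f(0)=0$. We set $\bar\rho=\sup\dom f\in(0;+\infty]$. The function $f$ is superadditive, and continuous on $[0;\bar\rho)$. Its Legendre transform $f^*$ is finite and non-decreasing, with limits $0$ and $+\infty$ at the two ends of $\R$. The right derivative $(f^*)'$ is non-decreasing, with limits $0$ and $\bar\rho$.

An \emph{$n$-cluster} in a bounded set $A$ consists of points $Z=(z_1,\dots,z_n)$ of $\R^d$ and probability densities $u_1,\dots,u_n$ on $A$. With $U=\sum_iu_i$, its energy is
\[
E_\lambda(Z,u)=\frac1{2\lambda}\sum_i\int|z-z_i|^2u_i(z)\,dz+\int f(U(z))\,dz .
\]
It is \emph{centred} if each $z_i$ is the barycenter of $u_i$; centring does not increase the energy. Splitting $\rho$ according to the atom to which it is sent, and setting $x=hz$, we find
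\begin{equation}\label{eq:scale}
F_{\epsilon_N}\Big(\frac1N\sum_i\delta_{hz_i}\Big)=\frac1N\min\big\{E_{\lambda_N}(Z,u)\ \big|\ (Z,u)\text{ is an $N$-cluster in }h^{-1}\Omega\big\},
\end{equation}
where the minimum is over $u$ only. Moreover $\sum_i|z-z_i|^2u_i\geq\dist(z,Z)^2U$. So Young's inequality gives, for every $n$-cluster in $A$ and every $p\in\R$,
\begin{equation}\label{eq:dual}
E_\lambda(Z,u)\geq np-\int_Af^*\Big(p-\frac{\dist(z,Z)^2}{2\lambda}\Big)dz .
\end{equation}
This is the easy half of the duality of \cite[Proposition 12]{S}, with equal weights.

For $0<\lambda<\infty$, let $m_\lambda(n,R)$ be the infimum of $E_\lambda$ over the $n$-clusters in $[0;R]^d$. We define the \emph{effective congestion} $f_\lambda$ as the largest convex l.s.c. function on $\R_+$ such that
\begin{equation}\label{eq:cell}
f_\lambda\Big(\frac n{R^d}\Big)\leq\frac{m_\lambda(n,R)}{R^d}\qquad\text{for all integers }n\geq0\text{ and all }R>0 .
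\end{equation}

\begin{prop}\label{prop:flambda}
One has $f_\lambda\geq f$ and $f_\lambda(0)=0$. For $\rho\in\dom f\setminus\{0\}$,
\[
f(\rho)<f_\lambda(\rho)\leq f(\rho)+\frac d{24\lambda}\rho^{1-2/d}.
\]
\end{prop}

\begin{proof}
By Jensen's inequality $m_\lambda(n,R)\geq R^df(n/R^d)$, so $f_\lambda\geq f$. Taking $n=0$ gives $f_\lambda(0)=0$. One particle spread uniformly on a cube of volume $1/\rho$ gives the upper bound.

For the strict inequality, fix $p\in\R$ and let $\Lambda$ be a Lipschitz constant of $f^*$ on $(-\infty;p+\frac1{2\lambda}]$. Choose $0<s\leq1$ with $\Lambda|B_s|\leq\frac12$, and use \eqref{eq:dual} with $p+\frac{s^2}{2\lambda}$ in place of $p$. The integrand is at most $f^*(p)+\Lambda\frac{s^2}{2\lambda}\ind_{\{\dist(z,Z)<s\}}$. Hence $m_\lambda(n,R)\geq n(p+\frac{s^2}{4\lambda})-R^df^*(p)$, and so
\[
f_\lambda(\rho)\geq p\rho-f^*(p)+\frac{s^2}{4\lambda}\rho .
\]
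If $\bar\rho=\infty$, we take $p\in\partial f(\rho)$. If $\bar\rho<\infty$, we can use $\Lambda=\bar\rho$ for every $p$, and we take the supremum over $p$.
\end{proof}

We extend the notation to $\lambda\in[0;\infty]$. The maximal densities are $b_\lambda=\bar\rho$ for $\lambda>0$ and $b_0=\Delta_d\bar\rho$. We put $f_\infty=f$ and $f_0=\chi_{[0;b_0]}$, and we let $\Fb$ be the functional \eqref{eq:int} with integrand $f_\lambda$. There is one exception: if $\lambda=0$ and $\bar\rho=\infty$, then $\bar F_0$ vanishes on all of $\Prob(\Omega)$, singular measures included. In every case $\Fb$ is convex, l.s.c. and bounded below, and $f_\lambda$ is finite and continuous on $[0;b_\lambda)$.

When $\lambda=0$, the energy of an isolated particle must be subtracted. Let $a\geq0$ be defined by $|B_a|=1/\bar\rho$. For $s>a$ and $\lambda'>0$, set
\[
S_s(\lambda')=\inf\big\{E_{\lambda'}(0,u)\ \big|\ u\text{ is a probability density on }B_s\big\}.
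\]
Given $\lambda_N\to\lambda$, we put $c_N=0$ if $\lambda>0$, and $c_N=S_{a+1}(\lambda_N)$ if $\lambda=0$.

\begin{prop}\label{prop:static}
Let $\lambda_N\to\lambda\in[0;\infty]$.
\begin{itemize}
\item \textbf{(Lower bound)} One has $F_{\epsilon_N}-c_N\geq-C$ on $\Prob_N(\R^d)$. If $\mu_N\in\Prob_N(\R^d)$ converges to $\mu$, then $\liminf\big(F_{\epsilon_N}(\mu_N)-c_N\big)\geq\Fb(\mu)$.
\item \textbf{(Upper bound)} For $b<b_\lambda$ and $\eta>0$, there is $R_0$ such that, for all $R\geq R_0$ and all integers $0\leq n\leq bR^d$,
\[
\limsup_{N\to\infty}\big(m_{\lambda_N}(n,R)-nc_N\big)\leq R^d\big(f_\lambda(n/R^d)+\eta\big).
\]
\end{itemize}
\end{prop}

\begin{proof}[Proof for $\lambda=\infty$]
The lower bound was shown in the proof of Theorem \ref{thm:general}. For the upper bound, spread every particle uniformly on the cube.
\end{proof}

\begin{proof}[Proof for $0<\lambda<\infty$]
\emph{Lower bound.} We have $F_{\epsilon_N}\geq\inf F$. Passing to a subsequence, assume that $F_{\epsilon_N}(\mu_N)$ has a finite limit $l$. Let $(Z,u)$ be optimal in \eqref{eq:scale}, so that $\sum_i\int|z-z_i|^2u_i\leq CN$. We cut this cluster into clusters in cubes.

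Fix $0<\eta<\frac13$. For $R_1$ large, independently of $N$, all but $\eta N$ of the $u_i$ give mass at least $1-\eta$ to $z_i+B_{R_1}$. Let $R=2dR_1/\eta$. By averaging over translations, there is a grid of cubes of side $R$ whose faces meet at most $\eta N$ of these balls. Call $i$ \emph{good} if it belongs to neither exceptional family. For good $i$, let $u_i'\leq u_i$ have mass exactly $1-\eta$ and vanish outside $z_i+B_{R_1}$. Let $U'$ be the sum of these functions.

Let $\kappa=(1-\eta)^{-1/d}$. If a cube $A$ of the grid contains $n_A$ good points, the pairs $(\kappa z_i,u_i'(\cdot/\kappa))$ form an $n_A$-cluster in $\kappa A$. By \eqref{eq:cell},
\[
R^df_\lambda\Big(\frac{(1-\eta)n_A}{R^d}\Big)\leq\frac{\kappa^2}{2\lambda}\sum_{i\text{ good},\ z_i\in A}\int|z-z_i|^2u_i+\int_Af(U').
\]
Superadditivity gives $f(U')\leq f(U)-f(U-U')$. The function $U-U'$ has mass at most $3\eta N$ in a set of volume $N|\Omega|$. Jensen's inequality and the continuity of $f$ at $0$ then give $\frac1N\int f(U-U')\geq-o_\eta(1)$. Let $\rho_N'$ be equal to $(1-\eta)n_A/R^d$ on $hA$. Summing over the cubes, we obtain
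\[
\limsup_N\int f_\lambda(\rho_N')\,dx\leq l+o_\eta(1).
\]
The densities $\rho_N'$ are supported within $\sqrt dRh$ of $\Omega$. Along a subsequence they converge to a measure $\mu^\eta\leq\mu$, supported in $\Omega$ and of mass at least $1-3\eta$. Since $f_\lambda$ is convex and superlinear, the associated integral functional is l.s.c. on positive measures on a compact neighbourhood of $\Omega$. Letting $N\to\infty$ and then $\eta\to0$ gives $\Fb(\mu)\leq l$.

\emph{Upper bound.} Testing with a fixed cluster shows that $\limsup_Nm_{\lambda_N}(n,R)\leq m_\lambda(n,R)$. As $f_\lambda$ is continuous on $[0;b]$, it is enough to prove that
\begin{equation}\label{eq:thermo}
\limsup_j\frac{m_\lambda(n_j,R_j)}{R_j^d}\leq f_\lambda(\rho)\qquad\text{whenever }R_j\to\infty\text{ and }\frac{n_j}{R_j^d}\to\rho\leq b .
\end{equation}
Fix $b'\in(b;\bar\rho)$. Call \emph{filler} a centred particle spread uniformly on a cube of volume $1/b'$; its energy is finite. If $\rho=0$, disjoint fillers prove \eqref{eq:thermo}.

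Let $\rho>0$ and let $s>0$ be small. By the definition of $f_\lambda$, there are finitely many clusters in cubes, and weights $\alpha_k\geq0$ of sum $1$, with two properties. The weighted mean of their numbers of particles per unit volume is within $s^2$ of $\rho$. The weighted mean of their energies per unit volume is at most $f_\lambda(\rho)+s$.

Cut $[0;R_j]^d$ into slabs of volume fractions $(1-s)\alpha_k$, and one last slab of fraction $s$. Tile slab $k$, up to a volume $o(R_j^d)$, with copies of cluster $k$. There remain $(s\rho+O(s^2)+o(1))R_j^d$ particles to place. This number is positive, and they fit as disjoint fillers in the last slab. The total energy is at most $(f_\lambda(\rho)+Cs+o(1))R_j^d$, which proves \eqref{eq:thermo}.
\end{proof}

\begin{proof}[Proof for $\lambda=0$]
\emph{One particle.} Fix $s>a$. The mass on $B_s$ of $u=(f^*)'(p-\frac{|z|^2}{2\lambda_N})$ is continuous in $p$, and its limits at $\mp\infty$ are $0$ and $\bar\rho|B_s|>1$. Choose $p=p_{s,N}$ for which this mass is $1$. Then \eqref{eq:dual} is an equality, so
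\begin{equation}\label{eq:self}
S_s(\lambda_N)=p_{s,N}-\int_{B_s}f^*\Big(p_{s,N}-\frac{|z|^2}{2\lambda_N}\Big)dz .
\end{equation}
Suppose that $2\lambda_Np_{s,N}\geq a_1^2$ along a subsequence, with $a<a_1<s$. Then $u\to\bar\rho$ on $B_{a_1}$, and Fatou's lemma contradicts $\int u=1$. Suppose instead that $2\lambda_Np_{s,N}\leq a_1^2$ along a subsequence, with $0<a_1<a$. Then $u\leq\bar\rho<\infty$ and $u\to0$ for $|z|>a_1$, which is again a contradiction. Therefore
\begin{equation}\label{eq:dicho}
f^*\Big(p_{s,N}-\frac{\ell^2}{2\lambda_N}\Big)\longrightarrow\begin{cases}0&\text{if }\ell>a,\\+\infty&\text{if }0\leq\ell<a.\end{cases}
\end{equation}
For $a<s<a+1$, use \eqref{eq:dual} on $B_{a+1}$ with $p=p_{s,N}$. With \eqref{eq:self} and \eqref{eq:dicho}, this gives $S_s(\lambda_N)\leq c_N+o(1)$.

\emph{Upper bound.} Choose $s\in(a;a+1)$ with $b<\Delta_d/|B_s|$. For large $R$, the cube $[0;R]^d$ contains at least $bR^d$ disjoint balls of radius $s$. So $m_{\lambda_N}(n,R)\leq nS_s(\lambda_N)\leq nc_N+o(1)$.

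\emph{Lower bound.} Let $p=p_{a+1,N}$ and $w(z)=f^*(p-\frac{|z|^2}{2\lambda_N})\ind_{B_{a+1}}(z)$. By \eqref{eq:scale}, \eqref{eq:dual}, \eqref{eq:self} and \eqref{eq:dicho}, we have, uniformly in $Z$,
\begin{equation}\label{eq:excess}
F_{\epsilon_N}\Big(\frac1N\sum_i\delta_{hz_i}\Big)-c_N\geq\frac{\mathcal O(Z)}N-o(1),\qquad
\mathcal O(Z):=\int_{\R^d}\Big(\sum_iw(z-z_i)-\max_iw(z-z_i)\Big)dz .
\end{equation}
Since $\mathcal O(Z)\geq0$, this proves the first claim.

Now assume that $F_{\epsilon_N}(\mu_N)-c_N$ is bounded, and write $\mu_N=\frac1N\sum_i\delta_{hz_i}$. From $c_N\leq C+C/\lambda_N$ we get $\epsilon_NF_{\epsilon_N}(\mu_N)\to0$, and so $\mu\in\Prob(\Omega)$. This settles the case $\bar\rho=\infty$.

Otherwise take $0<a_1<a_2<a$, and let $w_*=\inf_{B_{a_2}}w$. Let $\mathcal I$ be a maximal set of indices whose points are at mutual distance at least $2a_1$, and let $W$ be the union of the balls $z_j+B_{a_2}$ for $j\in\mathcal I$. At $z\in W$, the integrand of $\mathcal O(Z)$ is at least $w_*$ times the number of indices $i\notin\mathcal I$ with $z\in z_i+B_{a_2}$. By maximality, for each $i\notin\mathcal I$ the set $W\cap(z_i+B_{a_2})$ contains a ball of radius $a_2-a_1$. Hence
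\begin{equation}\label{eq:overlap}
\mathcal O(Z)\geq w_*\,|B_{a_2-a_1}|\,(N-\#\mathcal I).
\end{equation}
Since $w_*\to\infty$ by \eqref{eq:dicho}, we deduce from \eqref{eq:excess} that $\#\mathcal I/N\to1$.

The balls $z_j+B_{a_1}$, $j\in\mathcal I$, are disjoint. So a fixed open cube $A$ contains at most $(1+o(1))N\Delta_d|A|/|B_{a_1}|$ of the points $hz_j$, $j\in\mathcal I$. It follows that $\mu(A)\leq\Delta_d|A|/|B_{a_1}|$. Letting $a_1\to a$ gives $\mu\leq b_0$.
\end{proof}

\section{The limit problem in every regime}\label{sec:limit}

Let $\Jb$ be the energy $J$ with $F$ replaced by $\Fb$, so that $\bar J_\infty=J$. Let $\hat J_N=J_N-(T-\delta_N)c_N$, which has the same minimizers as $J_N$. We set
\[
d_\infty(Q,Q')=\sup_{t\in[0;T]}\dBL(e_t\#Q,e_t\#Q'),
\]
and we say that $G$ is \emph{Eulerian} if it is continuous for this pseudo-distance. This is the assumption on $G$ in the Eulerian formulation of the game in \cite{S}.

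\begin{thm}\label{thm:regimes}
Let $F$ be as in Section \ref{sec:static}, and let $N^{2/d}\epsilon_N\to\lambda\in[0;\infty]$.
\begin{itemize}
\item \textbf{(Lower bound)} If $\mu_N^0\to\mu^0$ and $Q_N\to Q$ in $\Prob(\Gamma)$, then $\Jb(Q)\leq\liminf\hat J_N(Q_N)$.
\item \textbf{(Upper bound)} Assume \eqref{H0}, that $G$ is Eulerian and that $\|\mu^0\|_\infty<b_\lambda$. If $\lambda=0$, assume also \eqref{H1}. Then, for every $Q$ with $\Jb(Q)<\infty$, there are admissible $Q_N$ such that
\[
d_\infty(Q_N,Q)\to0\qquad\text{and}\qquad\limsup\hat J_N(Q_N)\leq\Jb(Q).
\]
\end{itemize}
\end{thm}

The difficulty in the upper bound is that a flow deforms nearly optimal clusters, and so raises their energy. We will translate the clusters rigidly and rebuild them $O(\log N)$ times. This requires some regularity of the flow.

We say that $P\in\Prob(\Gamma)$, with marginals $\mu_t$, is \emph{regular} if $\mu_0=\mu^0$ and there are a bounded Borel field $v$, a time $\alpha\in(0;T)$ and constants $c,C>0$ such that:
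\begin{enumerate}
\item[(R1)] $\sup_t\|\mu_t\|_\infty<b_\lambda$;
\item[(R2)] $P$-almost every $\gamma$ is an integral curve of $v$ and satisfies $\dist(\gamma(t),\Omega^c)\geq ct$ for all $t$;
\item[(R3)] $\Lip(v_t)\leq C$ for $t<\alpha$, and $\Lip(v_t)\leq C/(t-\alpha)$ for $t>\alpha$.
\end{enumerate}
The singularity at time $\alpha$ allows the rough density $\mu^0$ to be smoothed. We write $\mathcal E(Q)=K(Q)+\int_0^T\Fb(e_t\#Q)\,dt$.

\begin{lem}\label{lem:reg}
Let $\|\mu^0\|_\infty<b_\lambda$ and $\Jb(Q)<\infty$. There are regular $P_k$ with $d_\infty(P_k,Q)\to0$ and $\limsup\mathcal E(P_k)\leq\mathcal E(Q)$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
We modify $Q$ four times, with small parameters $\eta$, $\alpha$, $s$, $\varrho$ chosen in this order. The change in $d_\infty$ at each step vanishes with its parameter.

\emph{Step 1: delay and mixing.} Let $\gamma$ have law $Q$, and let $\tau$ be independent and uniform on $[\eta;2\eta]$. With probability $1-\eta$ follow $\gamma((t-\tau)_+)$, and with probability $\eta$ stay at $\gamma(0)$. The resulting law $Q^1$ has marginals $\mu_t^1=(1-\eta)\nu_t+\eta\mu^0$, where $\nu_t$ is the law of $\gamma((t-\tau)_+)$. Since $\Fb$ is convex, bounded below and finite at $\mu^0$,
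\[
K(Q^1)+\int_0^T\Fb(\nu_t)\,dt\leq\mathcal E(Q)+C\eta .
\]
The curves of $Q^1$ are at rest on $[0;\eta]$, and $\int|\gamma'(t)|\,dQ^1\leq C/\eta$ for a.e. $t$. If $b_\lambda<\infty$, then $\nu_t\leq b_\lambda$, and so $\sup_t\|\mu_t^1\|_\infty<b_\lambda$.

\emph{Step 2: leaving the boundary.} There is a smooth compactly supported field $V$ such that $\Psi_t=\mathrm{Id}+tV$ satisfies $\dist(\Psi_t(\Omega),\Omega^c)\geq ct$ for small $t\geq0$. It is obtained by gluing the axes of the interior cones of $\Omega$ with a partition of unity. For small $\alpha\leq\eta/2$, replace $\gamma(t)$ by $\Psi_{\min(t,\alpha)}(\gamma(t))$. This gives $Q^2$, with marginals $\mu_t^2$, and $K(Q^2)\to K(Q^1)$ as $\alpha\to0$.

The Jacobian $j$ of $\Psi_{\min(t,\alpha)}$ tends uniformly to $1$ as $\alpha\to0$. For small $\alpha$, the strict density bound of Step 1 is thus preserved, and convexity gives
\[
\Fb(\mu_t^2)=\int_\Omega jf_\lambda\Big(\frac{\mu_t^1}j\Big)\leq(1-\eta)\Fb(\nu_t)+\int_\Omega(j-1+\eta)f_\lambda\Big(\frac{\eta\mu^0}{j-1+\eta}\Big)\leq\Fb(\nu_t)+C\eta .
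\]
Here we took $\alpha$ so small that the last argument of $f_\lambda$ stays below a fixed number of $(\|\mu^0\|_\infty;b_\lambda)$. If $\lambda=0$ and $\bar\rho=\infty$, the resulting inequality is trivial.

\emph{Step 3: smoothing.} Let $\xi$ be an independent random vector with a smooth density $\varphi$ supported in $B_1$. For $0<s\leq\min(\alpha,c\alpha/2)$, add $\min((t-\alpha)_+,s)\,\xi$ to the curves. This gives $Q^3$, with marginals $\rho_t$. The curves of $Q^2$ are at rest on $[\alpha;2\alpha]$, so $K(Q^3)\leq K(Q^2)+Cs$. For $t\geq\alpha$, all the $\rho_t$ are supported in one compact subset $D$ of the interior of $\Omega$. By Jensen's inequality, $\Fb(\rho_t)\leq\Fb(\mu_t^2)$.

Let $M_t=e_t\#(\gamma'(t)Q^3)$ be the momentum. For $\alpha<t<\alpha+s$, $\rho_t$ and $M_t$ are the convolutions of the bounded density $\mu_\alpha^2$ with the kernels $\varphi(z)$ and $z\varphi(z)$, rescaled to size $t-\alpha$. For later times, they are convolutions of measures of bounded mass with one fixed smooth kernel. So, after a modification on a null set of times, $\rho_t$ and $M_t$ are uniformly bounded and $C/(t-\alpha)$-Lipschitz for $t>\alpha$. In particular $\sup_t\|\rho_t\|_\infty<b_\lambda$, also when $b_\lambda=\infty$.

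\emph{Step 4: a Lipschitz velocity.} Set $v_t=V\circ\Psi_t^{-1}$ for $t\leq\alpha$, and $v_t=M_t/(\rho_t+\varrho)$ for $t>\alpha$. This field is bounded and satisfies (R3). On $[\alpha;T]$, the density $\rho_t+\varrho\ind_\Omega$ solves the continuity equation with velocity $v$. Represent it by \textbf{(Superposition)}, and give each curve the weight $\frac{\rho_\alpha}{\rho_\alpha+\varrho}(\gamma(\alpha))$. Extend the curves to $[0;\alpha]$ by $\Psi_t\circ\Psi_\alpha^{-1}$.

We obtain a probability $P$ whose marginals satisfy $\mu_t=\rho_t$ for $t\leq\alpha$ and $\mu_t\leq\rho_t+\varrho\ind_\Omega$ afterwards. After time $\alpha$, its curves stay in $D$, because $v$ vanishes outside $D$. So $P$ is regular for small $\varrho$.

Since $\mu_t$ and $\rho_t$ both have mass $1$, $\|\mu_t-\rho_t\|_{\mathbb L^1}\leq2\varrho|\Omega|$. By continuity of $f_\lambda$, $\Fb(\mu_t)\to\Fb(\rho_t)$ uniformly in $t$ as $\varrho\to0$. Finally, for a.e. $t>\alpha$, the positivity and convexity of $L$ give
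\[
\int L(v_t)\,d\mu_t\leq\int_\Omega L\Big(\frac{M_t}{\rho_t+\varrho}\Big)(\rho_t+\varrho)\leq\int L(\gamma'(t))\,dQ^3+\varrho|\Omega|L(0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regimes} (Lower bound)]
Repeat the argument by Fatou's lemma used for Theorem \ref{thm:general}, with $F_{\epsilon_N}-c_N$ in place of $F_{\epsilon_N}$ and the lower bound of Proposition \ref{prop:static}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regimes} (Upper bound)]
Recall that \eqref{H1} holds in every case. By Lemma \ref{lem:reg}, a diagonal argument and the continuity of $G$, it is enough to prove the following. Given a regular $P$ and a small $\eta>0$, there are admissible $Q_N$ with $\limsup d_\infty(Q_N,P)\leq o_\eta(1)$ and
\begin{equation}\label{eq:goal}
\limsup\big(\hat J_N(Q_N)-G(Q_N)\big)\leq\mathcal E(P)+o_\eta(1).
\end{equation}
Fix $b$ with $\sup_t\|\mu_t\|_\infty<b<b_\lambda$. Let $R\geq\max(R_0,1/\eta)$, where $R_0$ is given by Proposition \ref{prop:static}. Partition $\R^d$ into a grid of cubes $A$ of side $\ell=(1+\eta)Rh$ and centres $x_A$.

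\emph{Step 1: the rebuilding times.} Define $\eta'>0$ by $\sqrt d(e^{\eta'}-1)=\eta/(1+\eta)$. Set $C_0=\sqrt d+\|v\|_\infty$ and $t_0=(C_0+\sqrt d)\ell/c$. By (R3), for large $N$ there are times $t_0<t_1<\dots<t_n=T$, with $n\leq C_\eta\log N$, such that one interval $[t_k;t_{k+1}]$ is $[\alpha;\alpha+h]$ and all the others satisfy
\[
\int_{t_k}^{t_{k+1}}\Lip(v_t)\,dt\leq\eta' .
\]
We call the latter intervals \emph{ordinary}. On an ordinary interval, let $X_t^k$ be the flow of $v$ from time $t_k$. On $[\alpha;\alpha+h]$, let $X_t^k$ be the identity.

Gronwall's lemma gives $|X_t^k(x)-X_t^k(x')-(x-x')|\leq(e^{\eta'}-1)|x-x'|$. Therefore, for $t\in[t_k;t_{k+1}]$,
\begin{align}
|X_t^k(x_A)-X_t^k(x_B)|_\infty&\geq\frac\ell{1+\eta}=Rh&&\text{if }A\neq B,\label{eq:sep}\\
|X_t^k(x_A)-\gamma(t)|&\leq C_0\ell&&\text{for $P$-a.e. $\gamma$ with }\gamma(t_k)\in A.\label{eq:close}
\end{align}
For $0\leq k<n$, call $(k,A)$ \emph{occupied} if $\mu_{t_k}(A)>0$. Its \emph{block} is the cube of side $Rh$, parallel to the axes, centred at $X_t^k(x_A)$. By \eqref{eq:sep}, the blocks have disjoint interiors at each time. By \eqref{eq:close}, (R2) and the choice of $t_0$, the blocks and the occupied cubes lie in $\Omega$. In particular, for each $k$ there are at most $|\Omega|\ell^{-d}\leq|\Omega|NR^{-d}$ occupied cubes. All sums over $A$ below run over these.

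\emph{Step 2: rounding the masses.} Consider the following layered network. Its sources are the $N$ atoms $x_i$ of $\mu_N^0$, each with supply $1$. Each source is joined to every occupied $(0,A)$, at cost $\beta_N(|x_i-x_A|)$. There is an arc of zero cost from $(k,A)$ to $(k+1,B)$ whenever $P(\gamma(t_k)\in A,\ \gamma(t_{k+1})\in B)>0$. The last layer is joined to a sink at zero cost. We require the flow through $(k,A)$ to lie between $\lfloor N\mu_{t_k}(A)\rfloor$ and $\lceil N\mu_{t_k}(A)\rceil$.

Gluing an optimal plan in \eqref{H0} with $P$, and multiplying by $N$, gives a feasible flow. If $\gamma(t_0)\in A$, then $|\gamma(0)-x_A|\leq C_\eta h$. So the cost of this flow is at most
\[
C_\eta N\big(I_{\beta_N}(\mu_N^0,\mu^0)+\beta_N(h)\big)=o(N).
\]
By \textbf{(Integer flows)}, there is an integer feasible flow of cost $o(N)$. Decompose it into $N$ paths, one from each source. Particle $i$ thus receives a sequence of cubes $A_{i,k}$. The number $n_{k,A}$ of particles assigned to $(k,A)$ satisfies $|n_{k,A}-N\mu_{t_k}(A)|\leq1$. Hence
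\begin{equation}\label{eq:round}
\sum_A\Big|\frac{n_{k,A}}N-\mu_{t_k}(A)\Big|\leq|\Omega|R^{-d}=o_\eta(1),\qquad
\Big|\frac{n_{k,A}}{R^d}-\frac{\mu_{t_k}(A)}{\ell^d}\Big|\leq o_\eta(1).
\end{equation}
In particular $n_{k,A}\leq bR^d$ when $\eta$ is small.

\emph{Step 3: the paths.} For large $N$, Proposition \ref{prop:static} gives, for each integer $m\leq bR^d$, a centred $m$-cluster in $[0;R]^d$ with
\[
E_{\lambda_N}-mc_N\leq R^d\big(f_\lambda(m/R^d)+2\eta\big).
\]
During $[t_k;t_{k+1})$, place the cluster with $m=n_{k,A}$, scaled by $h$, in the moving block of $(k,A)$. Its points are the positions $y_i(t)$ of the particles with $A_{i,k}=A$. On $[0;t_0]$, keep the configuration of time $t_0$. At time $T$, extend by continuity.

Consecutive cubes $A_{i,k}$ and $A_{i,k+1}$ are linked by curves of $P$. By \eqref{eq:close}, the jumps of $y_i$ therefore have length at most $C_\eta h$. Moreover $\frac1N\sum_i\beta_N(|y_i(0)-x_i|)\to0$ by Step 2, and $|y_i'|\leq\|v\|_\infty$. So assumptions (i) and (ii) of Lemma \ref{lem:glue} hold.

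The clusters are centred, so moving a point by $\zeta$ adds exactly $|\zeta|^2$ to the second moment of its density about it. They lie in disjoint blocks inside $\Omega$. By \eqref{eq:scale}, assumption (iii) holds with the bounded function
\[
H_N(t)=(Rh)^d\sum_A\big(f_\lambda(n_{k,A}/R^d)+2\eta\big),\qquad t\in[t_k;t_{k+1}),
\]
extended by $H_N(t_0)$ on $[0;t_0]$.

\emph{Step 4: the energy.} The function $f_\lambda$ is uniformly continuous on $[0;b]$. By \eqref{eq:round} and Jensen's inequality on each cube, $H_N(t)\leq\Fb(\mu_{t_k})+o_\eta(1)$ on $[t_k;t_{k+1})$. On an ordinary interval, $\mu_t=X_t^k\#\mu_{t_k}$, and the Jacobian of $X_t^k$ lies in $[e^{-d\eta'};e^{d\eta'}]$. So $\Fb(\mu_{t_k})\leq\Fb(\mu_t)+o_\eta(1)$ there. The remaining times have measure $O(h)$, and we get
\[
\limsup_N\int_0^TH_N\,dt\leq\int_0^T\Fb(\mu_t)\,dt+o_\eta(1).
\]
On an ordinary interval, \eqref{eq:round} and \eqref{eq:close} also give
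\[
\frac1N\sum_iL(y_i'(t))=\sum_A\frac{n_{k,A}}NL\big(v_t(X_t^k(x_A))\big)\leq\int L(v_t)\,d\mu_t+C\min\big(1,\ell\,\Lip(v_t)\big)+o_\eta(1).
\]
By dominated convergence, $\limsup K_N\leq K(P)+o_\eta(1)$. The same two estimates show that
\[
\sup_t\dBL\Big(\frac1N\sum_i\delta_{y_i(t)},\mu_t\Big)\leq C_\eta h+o_\eta(1).
\]
Lemma \ref{lem:glue} now yields the measures $Q_N$ and \eqref{eq:goal}.
\end{proof}

\begin{cor}\label{cor:regimes}
Under the assumptions of Theorem \ref{thm:regimes} \textbf{(Upper bound)}, $\min\hat J_N\to\min\Jb$. Every sequence of minimizers of $J_N$ is relatively compact in $\Prob(\Gamma)$, and its cluster points minimize $\Jb$.
\end{cor}

\begin{proof}
The population at rest has finite energy $\Jb$, and $F_{\epsilon_N}-c_N\geq-C$. The proof of Corollary \ref{cor:general} therefore applies.
\end{proof}

\begin{cor}\label{cor:iff}
Let $F$ be as in Section \ref{sec:static}, and assume \eqref{H0}. Suppose that $G$ is Eulerian and $\|\mu^0\|_\infty<\bar\rho$. Then, for any $\delta_N\to0$,
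\[
\min J_N\to\min J\quad\Longleftrightarrow\quad N^{2/d}\epsilon_N\to\infty .
\]
The assumptions on $G$ and on $\|\mu^0\|_\infty$ are not needed for the implication $\Rightarrow$. They are not needed at all if $2\leq r<d$ or $d\geq5$.
\end{cor}

\begin{proof}
The implication $\Leftarrow$ is given by Corollary \ref{cor:regimes} with $\lambda=\infty$, or by Corollary \ref{cor:general}.

Conversely, let $\lambda_N\leq\Lambda<\infty$ along a subsequence. Let $J_N'$ be the discrete energy with parameter $\Lambda h_N^2$. Since $F_\epsilon$ is non-increasing in $\epsilon$, we have $J_N\geq J_N'$ along this subsequence. Compactness and the lower bound of Theorem \ref{thm:regimes} give $\liminf\min J_N'\geq\inf\bar J_\Lambda$. If this infimum is finite, it is attained at some $Q$, and Proposition \ref{prop:flambda} gives $\bar J_\Lambda(Q)>J(Q)\geq\min J$. In all cases $\limsup\min J_N>\min J$.
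\end{proof}

\begin{rmk}
Suitable initial data exist in all three regimes. For instance, if $r=2$, $d\geq2$ and \eqref{H1} holds, the measures given by \textbf{(Quantization)} satisfy \eqref{H0}. We do not claim the upper bound of Theorem \ref{thm:regimes} for saturated initial densities or for non-Eulerian $G$. Nor do we claim that conditions (b) and (c) of Theorem \ref{thm:general} are optimal when they are stronger than $N^{2/d}\epsilon_N\to\infty$.
\end{rmk}

\section{Examples}\label{sec:ex}

\textbf{Hard congestion:} Let $f=\chi_{[0;1]}$ and $0<\lambda<\infty$. Then $|B_a|=1$ and $f_\lambda=f_1/\lambda$. With $k_d=\frac12\int_{B_a}|z|^2dz$, we have
\begin{equation}\label{eq:hard}
f_1(\rho)=k_d\,\rho\quad\text{for }0\leq\rho<\Delta_d,\qquad f_1(\rho)>k_d\,\rho\quad\text{for }\Delta_d<\rho<1 .
\end{equation}
Indeed, \eqref{eq:cell} and \eqref{eq:thermo} show that $f_1(\rho)=\lim_{R\to\infty}R^{-d}m_1(\lfloor\rho R^d\rfloor,R)$ for $\rho<1$. Inequality \eqref{eq:dual} with $p=a^2/2$ gives $E_1\geq nk_d+\mathcal O(Z)$, where $\mathcal O$ is built from $w(z)=\frac12(a^2-|z|^2)_+$. If $\rho<\Delta_d$, disjoint balls of radius $a$ attain the value $nk_d$. If $\rho>\Delta_d$, choose $a_1<a_2<a$ with $\Delta_d/|B_{a_1}|<\rho$. For a centred cluster, the set $\mathcal I$ in \eqref{eq:overlap} has at most $(1+o(1))\Delta_dR^d/|B_{a_1}|$ elements, and so $\mathcal O(Z)\geq cR^d$. This proves \eqref{eq:hard}.

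A linear term in the integrand only adds a constant to the energy. So, for $d\geq2$, the scheme adds a soft congestion that acts only above the packing density. In the plane this effect is small. Comparing the disc with the regular hexagon of area $1$, which tiles the plane, gives for $\rho<1$
\[
0\leq f_\lambda(\rho)-\frac\rho{4\pi\lambda}\leq\Big(\frac5{36\sqrt3}-\frac1{4\pi}\Big)\frac\rho\lambda\leq6.2\cdot10^{-4}\,\frac\rho\lambda .
\]
For comparison, in the two planar experiments of \cite{S}, the ratio of $\epsilon$ to the mass of a particle, which plays the role of $\lambda$, is $0.4$ and $0.8$.

\medskip
\textbf{Convergence to wrong trajectories:} Corollary \ref{cor:iff} concerns the minimal values. The minimizers can fail in the same regime.

\begin{prop}
Let $N^{2/d}\epsilon_N\to\lambda\in(0;\infty)$. Assume that $\bar\rho=\infty$, or that $f=\chi_{[0;1]}$ and $d\geq2$. There are $\Omega$, $\mu^0$ and an Eulerian $G$ such that, under \eqref{H0}, no cluster point of minimizers of $J_N$ minimizes $J$.
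\end{prop}

\begin{proof}
The function $g(\rho)=(f_\lambda(\rho)-f(\rho))/\rho$ is not constant on $(0;\bar\rho)$. If $\bar\rho=\infty$, it is positive and tends to $0$ at infinity by Proposition \ref{prop:flambda}. For the hard constraint, this follows from \eqref{eq:hard}.

Choose $\rho_1,\rho_2$ with $g(\rho_1)\neq g(\rho_2)$. Let $\Omega$ be a large ball, and let $\mu^0$ have density $\rho_1$ on a concentric ball of volume $1/\rho_1$. Let $P_1$ be the population at rest. Let $P_2$ reach density $\rho_2$ by homotheties in a short time, and then rest.

Let $A_j$ and $A_j^\lambda$ be the minima of $J-G$ and $\Jb-G$ among the measures with the same time marginals as $P_j$. These numbers do not depend on $G$. We have $A_1^\lambda-A_1=Tg(\rho_1)$, while $A_2^\lambda-A_2$ is as close to $Tg(\rho_2)$ as we wish. We can therefore choose a number $\kappa$ strictly between $A_1-A_2$ and $A_1^\lambda-A_2^\lambda$. Set
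\[
G(Q)=\min\big(k\,d_\infty(Q,P_1),\ \kappa+k\,d_\infty(Q,P_2)\big).
\]
Let $k\to\infty$. By compactness and lower semi-continuity, the minima of $J$ computed with the two terms of $G$ tend to $A_1$ and $\kappa+A_2$. The corresponding minimizers approach $P_1$ and $P_2$ for $d_\infty$. The same holds for $\Jb$, with limits $A_1^\lambda$ and $\kappa+A_2^\lambda$.

By the choice of $\kappa$, for large $k$ all minimizers of $J$ are close to one of the $P_j$, and all minimizers of $\Jb$ are close to the other. Corollary \ref{cor:regimes} concludes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{BCS} J.-D. Benamou, G. Carlier and F. Santambrogio, \emph{Variational mean field games}, in Active Particles, Vol. 1, Birkh\"auser, 2017.
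\bibitem{BB} U. Bindini and G. Bouchitt\'e, \emph{Relaxed many-body optimal transport and related asymptotics}, arXiv:2210.06532.
\bibitem{BSW} D. P. Bourne, B. Schmitzer and B. Wirth, \emph{Semi-discrete unbalanced optimal transport and quantization}, arXiv:1808.01962.
\bibitem{CMN} A. Cances, Q. M\'erigot and L. Nenna, \emph{Particle method for a nonlinear multimarginal optimal transport problem}, arXiv:2603.25584.
\bibitem{CC} A. Cesaroni and M. Cirant, \emph{1-dimensional multi-agent optimal control with aggregation and distance constraints: qualitative properties and mean-field limit}, arXiv:2003.01980.
\bibitem{Ch} J. Chevallier, \emph{Uniform decomposition of probability measures: quantization, clustering and rate of convergence}, J. Appl. Probab., 55 (2018); arXiv:1801.02871.
\bibitem{FLOS} M. Fornasier, S. Lisini, C. Orrieri and G. Savar\'e, \emph{Mean-field optimal control as Gamma-limit of finite agent controls}, arXiv:1803.04689.
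\bibitem{FG} N. Fournier and A. Guillin, \emph{On the rate of convergence in Wasserstein distance of the empirical measure}, Probab. Theory Related Fields, 162 (2015).
\bibitem{GMN} T. Gallou\"et, Q. M\'erigot and A. Natale, \emph{Convergence of a Lagrangian discretization for barotropic fluids and porous media flow}, SIAM J. Math. Anal., 54 (2022).
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst., 6 (2006).
\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007).
\bibitem{LMSS} H. Leclerc, Q. M\'erigot, F. Santambrogio and F. Stra, \emph{Lagrangian discretization of crowd motion and linear diffusion}, SIAM J. Numer. Anal., 58 (2020).
\bibitem{LW} S. Liu and Y. Wang, \emph{A variational Lagrangian flow-map discretization of potential mean-field games}, arXiv:2612.23902.
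\bibitem{MM} Q. M\'erigot and J.-M. Mirebeau, \emph{Minimal geodesics along volume-preserving maps, through semidiscrete optimal transport}, SIAM J. Numer. Anal., 54 (2016).
\bibitem{Ru} D. Ruelle, \emph{Statistical Mechanics: Rigorous Results}, Benjamin, 1969.
\bibitem{S} C. Sarrazin, \emph{Lagrangian discretization of variational mean field games}, arXiv:2010.11519.
\bibitem{Sc} A. Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.
\bibitem{Sh} A. I. Shnirelman, \emph{On the geometry of the group of diffeomorphisms and the dynamics of an ideal incompressible fluid}, Mat. Sb., 128 (1985).
\end{thebibliography}
\end{document}
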